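\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]
\textbf{Proof:}}{$\Box$\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\textbf{Proof of #1:}}{$\Box$\end{trivlist}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Stationarity-Preserving Codes of Two-Sided Sequences:\\
Delay and Integer Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
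We study continuous injections between spaces of two-sided sequences over
finite alphabets that map every stationary measure to a stationary measure.
Such a code need not commute with the shift: parsing into the words of a
finite complete fix-free set is an example. We prove that if the encoder
and the decoder both have linear delay, then the code multiplies the
entropy rate of every stationary measure by one and the same positive
integer. Under polynomial delay, this holds for all stationary measures of
finite energy, and the ratio of entropy rates is an integer for every
ergodic measure of positive entropy. Some bound on the delay is necessary.
Whenever the output alphabet is the larger one, we construct
stationarity-preserving homeomorphisms that raise the entropy rate of a
given ergodic measure of full support to any prescribed value below the
maximum. We also show that the stationarity-preserving homeomorphisms
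which code the past and the future separately are exactly the complete
fix-free parsings.
\end{abstract}

\section{Introduction}

Fix finite alphabets $\X$ and $\Y$ with $D\ge2$ and $K$ symbols,
respectively. For a two-sided sequence $x=(x_i)_{i\in\Z}$, we write
$x_k^l:=x_k\ldots x_l$ and $Tx:=(x_{i+1})_{i\in\Z}$. The notation
$x\equiv_n z$ means that $x_{-n}^n=z_{-n}^n$, and $[u]$ is the set of
sequences with $x_1^{|u|}=u$. For a stationary probability measure $\mu$,
let $H_\mu(n)$ be the entropy of $x_1^n$ and let
$h(\mu):=\lim_n H_\mu(n)/n$ be the entropy rate. Logarithms are binary,
ergodic measures are understood to be stationary, and
$\pi\mu:=\mu\circ\pi^{-1}$.

A function $f:\Y\to\X^+$ defines the variable-length coding
$f^\Z(y):=\ldots f(y_0).f(y_1)f(y_2)\ldots$, where the dot precedes
position $1$. This coding usually destroys stationarity. The image of a
stationary measure is only asymptotically mean stationary (AMS), which for
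two-sided sequences means that it is absolutely continuous with respect to
a stationary measure \cite{GK,Deb10}. Stationarity then has to be restored
by averaging or by a normalized transport \cite{Deb10,Deb24}.

D\k{e}bowski \cite[Proposition 4.1]{Deb10} found an exception in the
direction of decoding. Let $f$ be \emph{complete fix-free}: it is
injective, no codeword is a proper prefix or suffix of another, and
$\sum_{a}D^{-|f(a)|}=1$. Then $f^\Z$ is a bijection, and the parsing
$\pi=(f^\Z)^{-1}$ maps stationary measures to stationary measures. The
codewords may have different lengths, as in the set
\begin{align}\label{Nine}
\{01,000,100,110,111,0010,0011,1010,1011\}.
\end{align}
We ask what can be said about all lossless codes with this property.

\begin{definition}
A \emph{code} is a continuous injection $\pi:\X^\Z\to\Y^\Z$. It
\emph{preserves stationarity} if $\pi\mu$ is stationary for every
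stationary $\mu$.
\end{definition}

The answer turns out to depend on how far the encoder and the decoder have
to look ahead and back.

\begin{definition}
A \emph{delay} of $\pi$ is a nondecreasing function $m:\N\to\N$,
$m(n)\ge n$, such that for all $x,z\in\X^\Z$ and $n\ge1$,
\begin{align*}
x\equiv_{m(n)}z\implies\pi(x)\equiv_n\pi(z),
\qquad
\pi(x)\equiv_{m(n)}\pi(z)\implies x\equiv_n z.
\end{align*}
The code has \emph{linear} or \emph{polynomial delay} if $m$ can be chosen
linear or polynomial, respectively.
\end{definition}

By compactness, every code has some delay. Injective sliding-block codes,
time reversal, grouping into blocks of a fixed length, complete fix-free
parsings, and their compositions preserve stationarity and have linear
delay. There are uncountably many further examples, see Example
\ref{exSwap}.

For a complete fix-free parsing, we have
\begin{align}\label{Quasi}
T\pi(x)=\pi(T^{c(x)}x),
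\end{align}
where $c(x)$ is the length of the first codeword. Sch\"utzenberger
\cite{Sch} showed that the mean of this length under a memoryless source
is an integer that depends only on the set of codewords. It is called the
degree and equals $3$ for (\ref{Nine}); see \cite{BPR} and, for stationary
sources, \cite{BDPRR}. More generally, much is known once a relation like
(\ref{Quasi}) is assumed. Integrable $c$ was treated by Belinskaya
\cite{Bel} and, together with an entropy formula for positive $c$, by
Neveu \cite{Nev}. Bounded $c$ was treated in \cite{BT,AAO}. Homeomorphisms
that map orbits onto orbits were studied in \cite{BH96}, and Kerr and Li
\cite{KL} proved that a measurable orbit equivalence preserves entropy if
both of its cocycles have finite Shannon entropy. Here we assume no
relation between the orbits. We derive (\ref{Quasi}), and the existence of
a degree, from preservation of stationarity and a bound on the delay.

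We obtain the following results for stationarity-preserving codes:
\begin{enumerate}
\item No such code lowers the entropy rate. In particular, $K\ge D$
(Section \ref{secPeriodic}).
\item A bijective code that maps the past to the past and the future to
the future is a complete fix-free parsing (Section \ref{secFix}). This is
the converse of \cite[Proposition 4.1]{Deb10}.
\item A code of polynomial delay satisfies (\ref{Quasi}) on sequences that
recur slowly (Section \ref{secRecur}) and has an integer degree (Section
\ref{secDegree}). Its effect on entropy rates is described in Proposition
\ref{theoMain} below (Section \ref{secEntropy}).
\item A bijective code of linear delay can exist only if $K=D$ or
$K\ge D^2$ (Section \ref{secEntropy}). With no bound on the delay, a
bijective code exists if and only if $K\ge D$ (Section \ref{secFlex}).
\end{enumerate}

Our main statement uses the notion of finite energy \cite{Shi97}. A
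measure $\mu$ has \emph{finite energy} if
$\mu([uv])\le A\gamma^{|v|}\mu([u])$ for some $A<\infty$, some $\gamma<1$,
and all strings $u,v$.

\begin{proposition}\label{theoMain}
Let $\pi$ be a stationarity-preserving code of polynomial delay. There are
a measurable function $c:\X^\Z\to\Z$ and an integer $d\ge1$, the
\emph{degree} of $\pi$, such that:
\begin{enumerate}
\item For every ergodic $\mu$ with $h(\mu)>0$, identity (\ref{Quasi})
holds $\mu$-almost everywhere and $h(\pi\mu)/h(\mu)$ is a positive
integer.
\item For every stationary $\mu$ of finite energy,
\begin{align}\label{Degree}
h(\pi\mu)=d\,h(\mu).
\end{align}
\item If the delay is linear, then (\ref{Degree}) holds for every
stationary $\mu$.
\end{enumerate}
\end{proposition}

Thus a lossless code of linear delay that preserves stationarity can
neither have a fractional rate nor adapt its rate to the source. Without a
bound on the delay, the conclusion fails as badly as it can.

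\begin{proposition}\label{theoFlex}
Let $K>D$, let $\mu$ be an ergodic measure on $\X^\Z$ of full support, and
let $h(\mu)\le\eta<\log K$. Then there is a stationarity-preserving
homeomorphism $\pi$ of $\X^\Z$ onto $\Y^\Z$ such that $h(\pi\mu)=\eta$.
\end{proposition}

For instance, binary sequences can be mapped homeomorphically onto ternary
sequences so that every stationary process stays stationary and the fair
coin acquires the entropy rate of $3/2$ bits. We do not determine the
least growth of the delay that allows a fractional ratio. Nor do we decide
whether the integer in Proposition \ref{theoMain}(i) can differ from $d$
when the delay is polynomial but not linear.

\section{Periodic sequences and the transported shift}
\label{secPeriodic}

Preservation of stationarity can be tested on periodic sequences.

\begin{lemma}\label{theoPeriodic}
A code $\pi$ preserves stationarity if and only if the image of every
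periodic orbit of $T$ is $T$-invariant. In that case,
\begin{align*}
S:=\pi^{-1}\circ T\circ\pi
\end{align*}
is a homeomorphism of $\X^\Z$ that permutes each periodic orbit of $T$. It
preserves every stationary $\mu$, and its Kolmogorov-Sinai entropy under
$\mu$ equals $h(\pi\mu)$.
\end{lemma}
\begin{proof}
The uniform measure on a periodic orbit is mapped to the uniform measure
on the image of this orbit, which is stationary exactly when the image is
invariant. Such measures are weakly dense among stationary ones
\cite{Par}, and $\mu\mapsto\pi\mu$ is continuous. This proves the
equivalence. Since periodic sequences are dense, the compact set
$\pi(\X^\Z)$ is then $T$-invariant. The other claims follow from
$\pi S=T\pi$.
\end{proof}

From now until the end of Section \ref{secEntropy}, $\pi$ is a
stationarity-preserving code with a delay $m$. The entropy rate of a
mixture of stationary measures is the mean of their entropy rates. Hence,
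for the ergodic decomposition $\mu=\int\mu_\theta\,d\theta$,
\begin{align}\label{Mixture}
h(\mu)=\int h(\mu_\theta)\,d\theta,
\qquad
h(\pi\mu)=\int h(\pi\mu_\theta)\,d\theta.
\end{align}

\begin{proposition}\label{theoLower}
We have $h(\pi\mu)\ge h(\mu)$ for every stationary $\mu$. Hence $K\ge D$.
\end{proposition}
\begin{proof}
By (\ref{Mixture}), we may assume that $\mu$ is ergodic. Let
$a>h(\pi\mu)$. Choose $k$ and strictly positive transition probabilities
$q$ such that $g(y):=-\log q(y_0|y_{-k}^{-1})\ge0$ has $\pi\mu$-expectation
less than $a$. For $w\in\X^n$, let $\bar w\in[w]$ be the periodic
extension of $w$. Put
\begin{align*}
\cW_n:=\Big\{w\in\X^n:\sum_{i=0}^{n-1}g(\pi(T^i\bar w))\le na\Big\}.
\end{align*}
The function $g\circ\pi$ depends on finitely many coordinates, so the
probability of $\cW_n$ tends to $1$ by the ergodic theorem. Thus
$|\cW_n|\ge2^{nh(\mu)-o(n)}$ by the Shannon-McMillan-Breiman theorem.

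For $w\in\cW_n$, the orbit of $y=\pi(\bar w)$ is contained in the image of
the orbit of $\bar w$. So $y$ has least period $p\le n$ and
$\prod_{j<p}2^{-g(T^jy)}\ge2^{-na}$. The sum of these products over all
$y$ with $T^py=y$ is the trace of the $p$-th power of a stochastic matrix
of size $K^k$, which is at most $K^k$. As $\pi$ is injective,
$|\cW_n|\le nK^k2^{na}$. Therefore $h(\mu)\le a$.
\end{proof}

The next lemma carries the information from periodic sequences to all
sequences. Put
\begin{align*}
r(k):=m(k+m(2k))\ge3k.
\end{align*}

\begin{lemma}\label{theoLocate}
Let $k\ge4$, $|j|\le k$, and $x\in\X^\Z$.
\begin{enumerate}
\item If $z\equiv_{r(k)}x$, then $S^jz\equiv_{2k}S^jx$.
\item There is an $i$ with $|i|\le r(k)$ such that $T^ix\equiv_kS^jx$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\pi(z)\equiv_{k+m(2k)}\pi(x)$, whence
$T^j\pi(z)\equiv_{m(2k)}T^j\pi(x)$. It remains to apply $\pi^{-1}$.

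(ii) The string $(S^jx)_{-2k}^{2k}$ has at most $3k+2<2^k$ substrings of
length $k$. Choose a $u\in\X^k$ that is not among them. Let $N=r(k)$ and
let $z\equiv_Nx$ be the periodic repetition of $x_{-N}^Nu$. By Lemma
\ref{theoPeriodic}, $S^jz=T^iz$ for some $i\in[-N,N+k]$. By (i), the
string $z_{i-2k}^{i+2k}$ equals $(S^jx)_{-2k}^{2k}$, so it does not
contain $u$. But $u$ occupies the positions $[N+1,N+k]$ and $[-N-k,-N-1]$
of $z$. This forces $|i|\le N-k$, and then
$T^ix\equiv_kT^iz\equiv_kS^jx$.
\end{proof}

The position $i$ in (ii) may drift away as $k$ grows. In particular, the
function $c$ in (\ref{Quasi}) need not be bounded, even for linear delay.

\begin{example}\label{exSwap}
Let $\X=\Y=\{0,1,2,3\}$ and $J\subset\N$. For all $n\in J$ and
$\{u,v\}=\{0^n10^n,0^n20^n\}$, replace every occurrence of $30^nuv0^n3$ by
$30^nvu0^n3$, and let the origin travel with the symbol on which it
stands. This defines an involution $\pi$ that maps orbits onto orbits.
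Replacements with $n\ge k$ do not affect $\pi(x)_{-k}^k$, and the others
involve at most $6k$ consecutive symbols each. So the delay is linear, and
$\pi$ preserves stationarity by Lemma \ref{theoPeriodic}. The function $c$
assumes the value $2n+2$ for every $n\in J$.
\end{example}

\section{Instantaneous codes and fix-free sets}
\label{secFix}

Write $x=(x_-,x_+)$, where $x_-=(x_i)_{i\le0}$ is the past and
$x_+=(x_i)_{i\ge1}$ is the future. Call $\pi$ \emph{instantaneous} if
$\pi(x)=(\pi_-(x_-),\pi_+(x_+))$ for some functions $\pi_-$ and $\pi_+$.

\begin{proposition}\label{theoFix}
If a stationarity-preserving code $\pi$ is bijective and instantaneous,
then $\pi=(f^\Z)^{-1}$ for a complete fix-free $f:\Y\to\X^+$.
\\
Remark: \emph{No bound on the delay is assumed here.}
\end{proposition}
\begin{proof}
Both $\pi_-$ and $\pi_+$ are homeomorphisms. For $a\in\Y$, let $C_a$ be
the nonempty clopen set of futures $x_+$ for which $\pi_+(x_+)$ begins
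with $a$. For $x_+\in C_a$, we have $Sx=(\alpha(x_-),\beta(x_+))$, where
$\alpha$ is injective and $\beta$ maps $C_a$ bijectively onto the set of
all futures.

Fix a symbol $0\in\X$. Consider those $x$ with $x_+\in C_a$ that have
finitely many nonzero symbols and for which none of $x_-$, $x_+$,
$\alpha(x_-)$, $\beta(x_+)$ is identically zero. They form a product set
that is dense in $\{x:x_+\in C_a\}$. By Lemma \ref{theoLocate}(ii), $Sx$
lies in the closure of the orbit of $x$. Since $Sx$ is not identically
zero, $Sx=T^nx$ for some $n$. The positions of the leftmost nonzero
symbols of $x$ and $Sx$ show that $n$ depends only on $x_-$. The rightmost
ones show that $n$ depends only on $x_+$. So $n$ is constant and, by
continuity, $Sx=T^nx$ whenever $x_+\in C_a$.

We have $n\ne0$ because $S$ has only $K$ fixed points, and $n\ge0$ because
$\beta(x_+)$ does not depend on $x_-$. Since $\alpha(x_-)=x_-x_1^n$ does
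not depend on $x_+$, all elements of $C_a$ begin with the same string
$f(a)\in\X^n$. Since $\beta$ is onto, $C_a$ consists of all futures that
begin with $f(a)$. The sets $C_a$ form a partition, so $f$ is injective,
complete, and prefix-free. The set $S[f(a)]$ consists of all sequences
whose past ends with $f(a)$. These sets are disjoint, so $f$ is
suffix-free. Iterating $S$ and $S^{-1}$, we obtain $x=f^\Z(\pi(x))$.
\end{proof}

\section{Slow recurrence and variable-length shifts}
\label{secRecur}

In Sections \ref{secRecur}--\ref{secEntropy}, the delay $m$ is polynomial,
and we take it linear whenever possible. Let $\kappa(x)$ be the least
$k_0\ge4$ such that
\begin{align}\label{Kappa}
T^ix\not\equiv_kx
\quad\text{for all }k\ge k_0\text{ and }0<|i|\le2r(r(k)),
\end{align}
with $\kappa(x):=\infty$ if there is none. Put also $\rho(k):=r(2r(k))$.
We will show that condition (\ref{Kappa}) stops the drift in Lemma
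\ref{theoLocate}. The idea is to make a step and then undo it. This leads
to a copy of the central block of $x$, and the only copy within reach is
the original.

\begin{proposition}\label{theoJump}
Let $k\ge\max\{\kappa(x),|j|\}$ be finite.
\begin{enumerate}
\item There is a unique integer $c(j,x)$ such that $S^jx=T^{c(j,x)}x$, and
it satisfies $|c(j,x)|\le r(k)$.
\item If $\kappa(z)\le k$ and $z\equiv_{\rho(k)}x$, then $c(j,z)=c(j,x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $n\ge k$, call an integer $i$ \emph{$n$-good} if $|i|\le r(r(n))$
and $T^ix\equiv_{r(n)}S^jx$. Such an integer exists by Lemma
\ref{theoLocate}(ii). If $i$ is $n$-good, then $S^{-j}T^ix\equiv_nx$ by
Lemma \ref{theoLocate}(i). Lemma \ref{theoLocate}(ii), applied to $T^ix$,
yields an $i'$ with $|i'|\le r(n)$ and
\begin{align*}
T^{i+i'}x\equiv_nS^{-j}T^ix\equiv_nx.
\end{align*}
By (\ref{Kappa}), $i+i'=0$, so $|i|\le r(n)$. If $n>k$, then
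$r(n)\le r(r(n-1))$, so $i$ is also $(n-1)$-good. By descending induction,
$|i|\le r(k)$. Hence one such $i$ is $n$-good for infinitely many $n$,
which means that $T^ix=S^jx$. It is unique because $x$ is not periodic.

(ii) Let $i=c(j,x)$ and $i'=c(j,z)$. By Lemma \ref{theoLocate}(i) and
$\rho(k)\ge3r(k)$, we have
$T^ix\equiv_{2r(k)}T^{i'}z\equiv_{2r(k)}T^{i'}x$. Hence
$x\equiv_kT^{i'-i}x$, and $i'=i$ by (\ref{Kappa}).
\end{proof}

We put $c(x):=c(1,x)$ if $\kappa(x)<\infty$ and $c(x):=0$ otherwise. Then
(\ref{Quasi}) holds wherever $\kappa$ is finite.

The recurrence theorem of Ornstein and Weiss \cite{OW}, see also
\cite[Section II.5]{Shi96}, states that for an ergodic $\mu$, almost
surely,
\begin{align*}
\lim_{k\to\infty}\frac1k\log\min\{i\ge1:x_{i+1}^{i+k}=x_1^k\}=h(\mu).
\end{align*}
Applying it to the process and to its time reversal, we get the following.

\begin{lemma}\label{theoOW}
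Let $\mu$ be ergodic with $h(\mu)>0$ and let $p$ be a polynomial. For
almost every $x$ and all sufficiently large $k$, we have
$T^ix\not\equiv_kx$ whenever $0<|i|\le p(k)$. In particular,
$\kappa<\infty$ almost surely.
\end{lemma}

\section{Strands and the degree of a code}
\label{secDegree}

Suppose that $\kappa(T^ix)<\infty$ for all $i$. By Proposition
\ref{theoJump} with $j=\pm1$, the map $S$ permutes the orbit of $x$. In
other words,
\begin{align*}
s_x(i):=i+c(T^ix)
\end{align*}
is a permutation of $\Z$. We call its orbits the \emph{strands} of $x$.
The output is read along a strand, since
\begin{align}\label{Read}
\pi(T^ix)_j=\pi\big(T^{s_x^j(i)}x\big)_0.
\end{align}
For a complete fix-free parsing, the strands are the different ways of
cutting $x$ into codewords.

Let $L(x,n)$ be the maximal length of a string that has two distinct,
possibly overlapping, occurrences in $x_{-n}^n$.

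\begin{definition}
If the delay is linear, $x$ is called \emph{tame} when $L(x,n)=o(n)$.
Otherwise, $x$ is called \emph{tame} when $L(x,n)=O(n^\epsilon)$ for every
$\epsilon>0$.
\end{definition}

\begin{lemma}\label{theoTame}
Almost every sequence is tame if (i) $\mu$ is stationary and has finite
energy, or (ii) $\mu$ is ergodic, $h(\mu)>0$, and the delay is linear.
\end{lemma}
\begin{proof}
(i) This is known, cf.\ \cite{Shi97}. If $i<j$ and
$x_{i+1}^{i+l}=x_{j+1}^{j+l}$, then $x_{j+1}^{j+l}$ is determined by
$x_{i+1}^j$. So this event has probability at most $A\gamma^l$, and
$L(x,n)=O(\log n)$ by the Borel-Cantelli lemma.

(ii) Fix $\epsilon>0$. Let $B$ be the set of $x$ such that
$T^ix\equiv_kx$ for some $k\ge k_0$ and $0<|i|\le k^2$. By Lemma
\ref{theoOW}, we can choose $k_0$ so that $\mu(B)<\epsilon$. Suppose that
$n$ is large and $L(x,n)\ge4\epsilon n$. Taking
$k=\lfloor\epsilon n\rfloor$, we see that $T^ix\in B$ for at least
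$2\epsilon n$ positions $i\in[-n,n]$ inside the repeated string. By the
ergodic theorem, this almost surely happens for finitely many $n$ only.
\end{proof}

The next statement involves no measure. Its point is that a strand which
turns back never sees one end of the input, and this contradicts
injectivity.

\begin{proposition}\label{theoDegree}
There is an integer $d\ge1$ such that every tame $x$ satisfies
$\kappa(T^ix)<\infty$ for all $i$ and has exactly $d$ strands. Each strand
runs from $-\infty$ to $+\infty$ or from $+\infty$ to $-\infty$.
\end{proposition}
\begin{proof}
Let $x$ be tame and let $z$ differ from $x$ in at most one position. This
position cuts a repeat in $z$ into at most three repeats in $x$. Hence
$L(z,n)\le L^*(n):=3L(x,n)+2$, wherever the change was made. If
$T^{i+a}z\equiv_kT^iz$ with $0<|a|\le2r(r(k))$, then
\begin{align}\label{Repeat}
2k+1\le L^*\big(|i|+3r(r(k))\big).
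\end{align}
Let $k_i\ge4$ be the least integer such that (\ref{Repeat}) fails for all
$k\ge k_i$. Tameness implies that $k_i$ is finite. As $|i|\to\infty$, it
also gives $k_i=o(|i|)$ in the linear case, and $k_i=O(|i|^\epsilon)$ for
every $\epsilon>0$ in the polynomial case. In both cases,
\begin{align}\label{Uniform}
\kappa(T^iz)\le k_i\ \text{ for all such }z,
\qquad
\rho(k_i)=o(|i|).
\end{align}

Suppose that a strand of $x$ is contained in $[a,\infty)$. By
(\ref{Uniform}), some position lies to the left of $i-\rho(k_i)$ for all
$i\ge a$. Let $z$ differ from $x$ exactly at this position. For $i\ge a$,
we have $s_z(i)=s_x(i)$ by Proposition \ref{theoJump}(ii), and
$\pi(T^iz)_0=\pi(T^ix)_0$ because $\rho(k_i)\ge m(1)$. So our strand is
also a strand of $z$, and (\ref{Read}) gives $\pi(T^iz)=\pi(T^ix)$ for
every $i$ on it. This contradicts injectivity. By symmetry, no strand is
bounded above either.

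By Proposition \ref{theoJump}(i) and (\ref{Uniform}), $s_x(i)-i=o(|i|)$.
So only finitely many steps $i\mapsto s_x(i)$ pass between $\{i\le0\}$ and
$\{i\ge1\}$. Every strand contains such a step. Hence the number $d(x)$ of
strands is finite, and each strand tends to $+\infty$ at one end and to
$-\infty$ at the other.

Now let two tame sequences $x$ and $x'$ have the same future. By
Proposition \ref{theoJump}(ii) and (\ref{Uniform}), $s_x=s_{x'}$ on a
half-line $[a,\infty)$. So the two permutations have the same forward and
backward half-orbits inside this half-line. Each strand has exactly one
end at $+\infty$, whence $d(x)=d(x')$. The same holds for two tame
sequences with the same past.

Finally, let $x$ and $x'$ be arbitrary tame sequences. Draw a past $w_-$
with independent uniform symbols. In $(w_-,x_+)$, a block of length $l$
that lies in the past agrees with another given block, lying in the past
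or in the future, with probability $D^{-l}$. The origin cuts any repeat
into at most three repeats whose occurrences do not straddle it. By the
Borel-Cantelli lemma, $L((w_-,x_+),n)\le3L(x,n)+O(\log n)$ almost surely.
So we can choose $w_-$ for which both $(w_-,x_+)$ and $(w_-,x'_+)$ are
tame. Then
\begin{align*}
d(x)=d(w_-,x_+)=d(w_-,x'_+)=d(x').
\end{align*}
\end{proof}

\section{Entropy rates of coded measures}
\label{secEntropy}

We want to show that each strand contributes one copy of the entropy rate
of the source. The function $c$ may change sign, and we do not know it to
be integrable, so Neveu's formula \cite{Nev} does not apply. We prove the
following extension.

\begin{proposition}\label{theoAbramov}
Let $\mu$ be a nonatomic ergodic measure on $\X^\Z$ and let $\mu(G)>0$.
Let $Rx=T^{b(x)}x$ be a measurable bijection of $G$ without periodic
points, such that $\int_G\log(1+|b|)\,d\mu<\infty$. Let
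$e\in\N\cup\{\infty\}$ be the number of $R$-orbits in almost every
$T$-orbit, and let $h(R)$ be the entropy of $R$ under $P:=\mu(\cdot|G)$.
Unless $e=\infty$ and $h(\mu)=0$, we have
\begin{align*}
\mu(G)\,h(R)=e\,h(\mu).
\end{align*}
Remark: \emph{The map $R$ preserves $P$ because it is a bijection that is
piecewise a power of $T$. For $G=\X^\Z$, $e=1$, and an entropy condition
on both cocycles, the equality is due to Kerr and Li \cite{KL}.}
\end{proposition}
\begin{proof}
Define $b_l$ by $R^lx=T^{b_l(x)}x$. Comparison with the weights
$(1+|n|)^{-2}$ shows that an integer random variable $Z$ has entropy at
most $2\,\mathbf{E}\log(1+|Z|)+\log3$. Moreover,
\begin{align*}
\log(1+|b_l|)\le\log l+\max_{0\le j<l}\log(1+|b\circ R^j|),
\end{align*}
and the maximum of $l$ identically distributed nonnegative integrable
variables has expectation $o(l)$. Therefore
\begin{align}\label{SmallJump}
H_P(b)<\infty,\qquad H_P(b_l)=o(l).
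\end{align}
Put $\zeta_k(x):=(b(x),x_{-k}^k)$ and
$\zeta_k^l:=(\zeta_k\circ R^j)_{0\le j<l}$. The limits
$h_k:=\lim_lH_P(\zeta_k^l)/l$ increase to $h(R)$ as $k\to\infty$.

\emph{Lower bound.} Identify the $T$-orbit of $x$ with $\Z$ and select
some of its $R$-orbits at random. If $e<\infty$, select one of them
uniformly and put $q=1/e$. If $e=\infty$, select each independently with
an arbitrary fixed probability $q\in(0,1)$. The probability $\epsilon_k$
that no selected orbit meets $[-k,k]$ tends to $0$ as $k\to\infty$. On
each selected orbit, mark every $l$-th point with a uniformly random
phase, where $l\ge2$. The marks are jointly stationary with $x$. Given
$x$, each $i$ with $T^ix\in G$ is marked with probability $q/l$.

Describe $x_1^n$ in three parts:
\begin{itemize}
\item The set of marks in $[1,n]$. On average, this takes at most
$nH_2(1/l)+1$ bits, where $H_2$ is the binary entropy function.
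\item The value $\zeta_k^l(T^ix)$ for each of these marks $i$, in a
prefix-free code of $P$-mean length at most $H_P(\zeta_k^l)+1$. This value
reveals $l$ consecutive positions of the selected orbit and all symbols
within distance $k$ of them.
\item The symbols not yet revealed, with $\lceil\log D\rceil$ bits each.
Every point of a selected orbit is at a finite distance from its mark, so
by stationarity there are at most $n\epsilon_k+o(n)$ such symbols on
average.
\end{itemize}
The description is self-delimiting and determines $x_1^n$. Hence
\begin{align*}
h(\mu)\le H_2(1/l)+\frac{q\mu(G)}{l}\big(H_P(\zeta_k^l)+1\big)
+\epsilon_k\lceil\log D\rceil.
\end{align*}
Letting $l\to\infty$ and then $k\to\infty$, we get
$h(\mu)\le q\mu(G)h(R)$. This is the required lower bound for $e<\infty$.
For $e=\infty$ and $h(\mu)>0$, it yields $h(R)=\infty$ since $q$ is
arbitrary.

\emph{Upper bound.} Let $e<\infty$ and fix $k$, $t$, and $l$. Since
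$H_P(\zeta_k^l)<\infty$, there is an $a$ such that
$H_P(\zeta_k^l|x_{-a}^a)\le1$. Put $p:=(b_{jl})_{0\le j<n}$ and
$W:=\bigcup_{0\le j<n}[b_{jl}-a,b_{jl}+a]$, and let $x_W$ be the
restriction of $x$ to $W$. By the chain rule,
\begin{align}\label{Chain}
H_P(\zeta_k^{nl})\le nH_P(b_l)+H_P(x_W|p)+n.
\end{align}

Take a prefix-free code for blocks of length $t$, with lengths
$\lambda(\cdot)$ of $\mu$-mean at most $H_\mu(t)+1$, and put
$g(x):=\lambda(x_0^{t-1})/t$. The set $W$ consists of at most $n$ maximal
intervals $I$. Each can be cut into blocks of length $t$ in $t$ phases,
leaving fewer than $2t$ symbols. The best phase encodes $x_I$ in at most
$\sum_{i\in I}g(T^ix)+C_t$ bits, where $C_t$ depends only on $t$ and $D$.
By stationarity of $\mu$,
\begin{align*}
H_P(x_W|p)\le nC_t+\frac1{\mu(G)}\int_G\sum_{i\in W(x)}g(T^ix)\,d\mu
=nC_t+\frac1{\mu(G)}\int gM_n\,d\mu.
\end{align*}
Here $M_n(z)$ counts the points $x\in G$ of the $T$-orbit of $z$ such that
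$R^{jl}x\in\{T^iz:|i|\le a\}$ for some $0\le j<n$. Clearly,
$M_n\le(2a+1)n$. Moreover, each of the $e$ orbits of $R$ visits this
finite set within a bounded span of time, so it contributes at most
$nl+O(1)$ points, with a constant that depends on $z$. Thus
$\limsup_nM_n/n\le el$. By (\ref{Chain}) and the reverse Fatou lemma,
\begin{align*}
l\,h_k\le H_P(b_l)+C_t+1+\frac{el}{\mu(G)}\cdot\frac{H_\mu(t)+1}{t}.
\end{align*}
Divide by $l$ and let $l\to\infty$, using (\ref{SmallJump}). Then let
$t\to\infty$ and $k\to\infty$. This gives $\mu(G)h(R)\le e\,h(\mu)$.
\end{proof}

\begin{proofof}{Proposition \ref{theoMain}}
Let $\mu$ be ergodic with $\kappa<\infty$ almost surely. Then $\mu$ is
nonatomic, and the number of strands is almost surely a constant
$d(\mu)\in\N\cup\{\infty\}$. We claim that
\begin{align}\label{Strands}
h(\pi\mu)=d(\mu)h(\mu)
\quad\text{if }h(\mu)>0\text{ or }d(\mu)<\infty.
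\end{align}
The periodic points of $S$ form a countable set, which is null. Let
$G_k:=\{\kappa\le k\}$ for large $k$, and let $R_kx=S^{\tau(x)}x$ be the
first return map of $S$ to $G_k$. The return time $\tau$ is integrable by
Kac's lemma. By Proposition \ref{theoJump}(i), $R_kx=T^{b(x)}x$ with
$|b|\le r(k+\tau)$. Since $r$ is polynomial, $\log(1+|b|)$ is integrable.
Proposition \ref{theoAbramov} gives $\mu(G_k)h(R_k)=e_kh(\mu)$, where
$e_k$ is the number of strands that meet $\{i:T^ix\in G_k\}$. As
$k\to\infty$, the numbers $e_k$ increase to $d(\mu)$.

By Abramov's formula \cite{Abr}, $\mu(G_k)h(R_k)$ is the contribution of
the $S$-invariant set $\bigcup_jS^jG_k$ to the entropy of $S$. The
complement contributes at most $(1-\mu(G_k))\log K$, which tends to $0$.
In view of Lemma \ref{theoPeriodic}, this proves (\ref{Strands}).

(i) By Lemma \ref{theoOW}, both (\ref{Quasi}) and (\ref{Strands}) apply.
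The number $d(\mu)$ is finite because $h(\pi\mu)\le\log K$.

(ii) Take $d$ from Proposition \ref{theoDegree}. By Lemma
\ref{theoTame}(i), almost every ergodic component $\mu_\theta$ is
concentrated on tame sequences, so $d(\mu_\theta)=d$. Now use
(\ref{Strands}) and (\ref{Mixture}).

(iii) For components of positive entropy, argue as in (ii) using Lemma
\ref{theoTame}(ii). For a component of zero entropy,
$H_{\pi\mu_\theta}(2n+1)\le H_{\mu_\theta}(2m(n)+1)=o(n)$, so both sides
of (\ref{Degree}) vanish.
\end{proofof}

A stationarity-preserving code obviously maps AMS measures to AMS
measures. For linear delay, its inverse does so too, as $f^\Z$ does in
\cite{Deb10}.

\begin{proposition}\label{theoAMS}
Let the delay be linear. There is a constant $C$ such that every
stationary $\nu$ concentrated on $\pi(\X^\Z)$ satisfies
$\pi^{-1}\nu\le C\mu$ for some stationary $\mu$. Hence $\pi^{-1}$ maps AMS
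measures on $\pi(\X^\Z)$ to AMS measures.
\end{proposition}
\begin{proof}
Let $y=\pi(x)$, $N=m(2n)$, and $l=\lceil(n+1)\log K\rceil$. Consider the
$D^l$ periodic sequences $z\equiv_Nx$ obtained by repeating $x_{-N}^Nu$,
where $u\in\X^l$. Fewer than $K^{n+1}\le D^l$ sequences in $\Y^\Z$ have a
period at most $n$. So we may take the first $z$ for which $\pi(z)$ has no
such period. Then $z,Sz,\ldots,S^{n-1}z$ are distinct points of the
$T$-orbit of $z$, which has at most $2N+1+l\le Cn$ elements. Thus
\begin{align*}
\frac1n\sum_{j=0}^{n-1}\delta_{S^jz}\le C\mu_z,
\end{align*}
where $\mu_z$ is uniform on that orbit. Integrate over $y$ with respect to
$\nu$. Since $\pi(S^jz)\equiv_nT^jy$, the left side converges weakly to
$\pi^{-1}\nu$. Along a subsequence, the right side converges to $C\mu$
with $\mu$ stationary. The last claim follows since $\pi(\X^\Z)$ is
$T$-invariant.
\end{proof}

\begin{corollary}\label{theoGap}
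If a stationarity-preserving code of linear delay is bijective, then $K=D$
or $K\ge D^2$.
\end{corollary}
\begin{proof}
Formula (\ref{Degree}) for the uniform measure gives $K\ge D^d$. It
remains to show that $d=1$ implies $K\le D$. Let $\nu$ be the uniform
measure on $\Y^\Z$ and let $\nu':=\pi^{-1}\nu\le C\mu$ as above. Let
$\mu_0$ be the part of $\mu$ carried by ergodic components of zero
entropy. By (\ref{Degree}), $\pi\mu_0$ has zero entropy, so it is singular
to the ergodic measure $\nu$. Hence $\nu'\le C(\mu-\mu_0)$, and $\nu'$ is
concentrated on tame sequences by Lemma \ref{theoTame}(ii). On these
sequences, $T$ and $S$ have the same orbits because $d=1$. So $T$ is
piecewise a power of $S$ and preserves the $S$-invariant measure $\nu'$.
Now (\ref{Degree}) yields $\log K=h(\pi\nu')=h(\nu')\le\log D$.
\end{proof}

\section{Codes of unrestricted delay}
\label{secFlex}

Fix $K>D$, $\mu$, and $\eta$ as in Proposition \ref{theoFlex}. We build
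$\pi$ by refining a correspondence between clopen partitions of the two
spaces, alternately on each side. The permutation of positions inside
towers is borrowed from orbit equivalence theory, where it is known to
change entropy \cite{Dye,BH94}. Markers are used as in Krieger's embedding
theorem \cite{Kri}.

A \emph{rearrangement} is a homeomorphism $g(x)=T^{b(x)}x$ of $\X^\Z$ with
a continuous $b$. Rearrangements form a group and preserve all stationary
measures.

\begin{definition}
A \emph{stage} $(\phi,g,\cQ,\nu)$ consists of a code $\phi$ that commutes
with $T$, a rearrangement $g$, a partition $\cQ$ of $\Y^\Z$ into nonempty
clopen cells, and a stationary measure $\nu$ on $\Y^\Z$ of full support
such that
\begin{align*}
h(\nu)>\eta,\qquad\nu(Q)=\phi\mu(Q)\ \text{ for all }Q\in\cQ.
\end{align*}
A stage $(\phi',g',\cQ',\nu')$ \emph{extends} it if $\cQ'$ refines $\cQ$
and $(\phi'g')^{-1}Q=(\phi g)^{-1}Q$ for all $Q\in\cQ$.
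\end{definition}

The sets $(\phi g)^{-1}Q$ have measure $\nu(Q)>0$, so they are nonempty.
Although $\phi\mu$ has entropy rate only $h(\mu)$, the measure $\nu$
certifies that the probabilities fixed so far still allow a rate above
$\eta$. Below, a \emph{positive Markov measure} is a stationary Markov
measure of some finite order with full support.

\begin{lemma}\label{theoBack}
For every $k$, each stage has an extension $(\phi,g,\cQ',\nu')$ such that
$x_{-k}^k$ is constant on $(\phi g)^{-1}Q'$ for each $Q'\in\cQ'$.
\end{lemma}
\begin{proof}
Split the sets $(\phi g)^{-1}Q$ according to $x_{-k}^k$ into nonempty sets
$P_a$, and let $Q(a)$ be the cell from which $P_a$ comes. Let $V$ be the
polytope of nonnegative vectors $v$ with $\sum_{a:Q(a)=Q}v_a=\nu(Q)$ for
all $Q$, and let $v^1,\ldots,v^s$ be its vertices. Since $\mu$ has full
support, $(\mu(P_a))_a$ lies in the relative interior of $V$. So it also
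lies in the convex hull of any $s$ points of $V$ that are close enough to
$v^1,\ldots,v^s$, respectively.

There are $s$ distinct positive Markov measures $\nu_i$ that agree with
$\nu$ on $\cQ$ and have $h(\nu_i)>\eta$. To obtain them, take a large $n$,
slightly perturb the $(n+1)$-block distribution of $\nu$ without changing
its two $n$-block marginals, and form the Markov extension. These measures
are nonatomic and ergodic, hence mutually singular. They vanish on
$\phi(\X^\Z)$, which is closed, invariant, and proper because $D<K$.

Consequently, for any $\delta>0$, there are disjoint compact sets
$F_{ia}\subset Q(a)\setminus\phi(\X^\Z)$ with
$\nu_i(F_{ia})\ge v_a^i-\delta$. The compact sets
$\phi g(P_a)\cup\bigcup_iF_{ia}$ are disjoint, so they can be enlarged to
clopen sets $Q'_a\subset Q(a)$ that form a partition $\cQ'$. Then
$(\phi g)^{-1}Q'_a=P_a$. For small $\delta$, the vector
$(\nu_i(Q'_a))_a\in V$ is close to $v^i$. So some convex combination
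$\nu'$ of the $\nu_i$ satisfies $\nu'(Q'_a)=\mu(P_a)=\phi\mu(Q'_a)$ for
all $a$. It has full support and $h(\nu')>\eta$.
\end{proof}

\begin{lemma}\label{theoForth}
For every $\epsilon>0$ and all sufficiently large $k$, a given stage has
an extension $(\phi',g',\cQ',\nu')$ such that $\cQ'$ is the partition
according to $y_{-k}^k$ and $H_{\nu'}(2k+1)<(2k+1)(\eta+\epsilon)$.
\end{lemma}
\begin{proof}
We have $h(\phi\mu)=h(\mu)\le\eta$. Mixing $\nu$ with $\phi\mu$ and
passing to a Markov approximation of high order, we may assume that $\nu$
is positive Markov with $\eta<h(\nu)<\eta+\epsilon$. Let $k$ be so large
that $y_{-k}^k$ determines the cell of $\cQ$, the order of $\nu$ is at
most $2k$, and $H_\nu(2k+1)<(2k+1)(\eta+\epsilon)$.

It suffices to find a code $\phi'$ that commutes with $T$ and a
rearrangement $g_1$ such that
\begin{align}\label{SameCell}
(\phi'g_1)^{-1}Q=\phi^{-1}Q,\qquad Q\in\cQ,
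\end{align}
and such that the $(2k+1)$-block distribution of $\phi'\mu$ is arbitrarily
close to that of $\nu$. Indeed, we then put $g':=g_1g$ and let $\nu'$ be
the Markov extension of this block distribution. The required properties
of $\nu'$ follow by continuity. We will obtain $\phi'$ by replacing long
blocks of $\phi(x)$ with $\nu$-typical blocks that visit each cell of
$\cQ$ exactly as often.

\emph{Counts.} Consider the de Bruijn graph with vertices $\Y^{2k}$ and
edges $\Y^{2k+1}$. A string $w$ spells a path in this graph. Let $F(w)$ be
the vector that counts its edges. Let $\Lambda$ be the linear map that
adds up the coordinates of an edge vector within each cell of $\cQ$. A
\emph{circulation} is an edge vector with equal inflow and outflow at each
vertex. The block probabilities of $\nu$ form a positive circulation
$\vec\nu$.

Fix $\delta\in(0,1)$ with $(1-\delta)h(\nu)>h(\mu)$. Below, $N\to\infty$,
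$l:=\lceil\sqrt N\rceil$, and the terms $o(N)$ are uniform. By Euler's
theorem, for each positive integer circulation $z$ and each vertex
$\omega$, we can fix a string $e(z,\omega)$ that begins and ends with
$\omega$ and has count vector $z$. We only use those $z$ whose coordinates
sum to at most $N$. There are polynomially many of them in $N$.

\emph{The marker.} Choose $u\in\Y^{3l}$ whose substrings of length $l$ are
pairwise distinct and occur neither in any $e(z,\omega)$ nor in any
sequence from $\phi(\X^\Z)$. A uniformly random $u$ qualifies with
probability tending to $1$, because $\phi(\X^\Z)$ has only $O(D^l)$
substrings of length $l$ and $D<K$.

\emph{The replacement.} By the ergodic and Shannon-McMillan-Breiman
theorems, there is a set $\cW\subset\Y^N$ whose $\phi\mu$-probability
tends to $1$, such that $|\cW|\le2^{Nh(\mu)+o(N)}$ and
$\Lambda F(w)=N\Lambda\vec\nu+o(N)$ for $w\in\cW$. The $\nu$-probabilities
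of strings decay exponentially with their length. So the same theorems
provide at least $2^{(1-\delta)Nh(\nu)-o(N)}$ strings $v$ of length
$\lfloor(1-\delta)N\rfloor$ that satisfy $F(v)=(1-\delta)N\vec\nu+o(N)$
and share no substring of length $l$ with $u$. Assign distinct strings
$v(w)$ of this kind to all $w\in\cW$.

Let $\alpha$ and $\omega$ be the first and the last $2k$ symbols of $w$.
Then $z_1:=F(w)-F(\alpha\,u\,v(w)\,\omega)$ is an integer circulation with
$\Lambda z_1=\delta N\Lambda\vec\nu+o(N)$. Integer circulations form a
lattice that spans the space of real ones, so there is an integer
circulation $z_0=\delta N\vec\nu+O(1)$. The image of this lattice under
$\Lambda$ is a free abelian group. Hence $\Lambda$ has a linear right
inverse $\Sigma$ from this image to the lattice, which does not depend on
$N$. Put
\begin{align*}
z:=z_0+\Sigma\Lambda(z_1-z_0)=\delta N\vec\nu+o(N).
\end{align*}
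This integer circulation is positive for large $N$, and
$\Lambda z=\Lambda z_1$. The string $w^*:=\alpha\,u\,v(w)\,e(z,\omega)$
therefore satisfies
\begin{align}\label{Anagram}
\Lambda F(w^*)=\Lambda F(w),\qquad F(w^*)=N\vec\nu+o(N).
\end{align}
In particular, $|w^*|=N$. Moreover, $w^*$ has the same first and last $2k$
symbols as $w$.

\emph{The code.} The measure $\mu$ is aperiodic. By the strong Rokhlin
lemma \cite{Shi73}, there is a tower of height $N$ and measure at least
$1-1/N$ whose base is independent of $\phi(x)_1^N$. Restrict the base to
$\{\phi(x)_1^N\in\cW\}$, pass to a compact subset of nearly the same
measure, and then to a small clopen neighborhood. We obtain a clopen set
$B\subset\{\phi(x)_1^N\in\cW\}$ such that $B,TB,\ldots,T^{N-1}B$ are
disjoint and $N\mu(B)\to1$.

Define $\phi'(x)$ from $\phi(x)$ by replacing $w=\phi(x)_{i+1}^{i+N}$ with
$w^*$ for every $i$ such that $T^ix\in B$. The map $\phi'$ is continuous
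and commutes with $T$. By (\ref{Anagram}), the $(2k+1)$-block distribution
of $\phi'\mu$ tends to $\vec\nu$.

To check injectivity, note that $\phi'(x)$ is a concatenation of pieces of
four kinds in cyclic order: an unchanged part of $\phi(x)$, the marker
$u$, a string $v(w)$, and a string $e(z,\omega)$. The last three have
length at least $3l$. So an occurrence of $u$ meets at most three pieces
and overlaps one of them in at least $l$ symbols. By the choice of $u$ and
$v(w)$, that piece is a marker and coincides with the occurrence. Thus
$\phi'(x)$ determines the positions of the replaced blocks, then the
strings $v(w)$, then $\phi(x)$, and finally $x$.

It remains to define $g_1$. A replacement changes only those windows of
length $2k+1$ that lie inside the replaced block. By (\ref{Anagram}),
there is a permutation $\sigma_w$ of $\{k+1,\ldots,N-k\}$ such that the
window of $w$ centered at $j$ and the window of $w^*$ centered at
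$\sigma_w(j)$ belong to the same cell. Put $g_1(T^jx):=T^{\sigma_w(j)}x$
for these $j$, for $x\in B$, and $w=\phi(x)_1^N$. Let $g_1$ be the
identity elsewhere. This rearrangement satisfies (\ref{SameCell}).
\end{proof}

\begin{proofof}{Proposition \ref{theoFlex}}
Start from the stage formed by an inclusion of $\X$ into $\Y$, the
identity rearrangement, the trivial partition, and the uniform measure.
Apply Lemmas \ref{theoBack} and \ref{theoForth} alternately, with
$k\to\infty$ and $\epsilon\to0$, to obtain stages
$(\phi_n,g_n,\cQ_n,\nu_n)$. The correspondences
$(\phi_ng_n)^{-1}Q\leftrightarrow Q$ are compatible bijections between the
nonempty cells of refining clopen partitions. The diameters of the cells
tend to $0$ on both sides. Hence there is a homeomorphism
$\pi:\X^\Z\to\Y^\Z$ with $\pi^{-1}Q=(\phi_ng_n)^{-1}Q$ for all $n$ and
$Q\in\cQ_n$.

Let $\mu'$ be any stationary measure on $\X^\Z$ and let $E\subset\Y^\Z$ be
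a cylinder set. For large $n$, both $E$ and $T^{-1}E$ are unions of cells
of $\cQ_n$. Since $g_n$ preserves $\mu'$ and $\phi_n$ commutes with $T$,
\begin{align*}
\pi\mu'(E)=\phi_n\mu'(E)=\phi_n\mu'(T^{-1}E)=\pi\mu'(T^{-1}E).
\end{align*}
So $\pi$ preserves stationarity. Finally, $\pi\mu$ agrees with $\nu_n$ on
$\cQ_n$. After each use of Lemma \ref{theoForth}, we therefore have
\begin{align*}
\eta<h(\nu_n)\le\frac{H_{\nu_n}(2k+1)}{2k+1}
=\frac{H_{\pi\mu}(2k+1)}{2k+1}<\eta+\epsilon.
\end{align*}
It follows that $h(\pi\mu)=\eta$.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{Abr} L.~M. Abramov. The entropy of a derived automorphism.
\emph{Dokl. Akad. Nauk SSSR}, 128:647--650, 1959.

\bibitem{AAO} L.~Alvin, D.~D. Ash, and N.~S. Ormes. Bounded topological
speedups. \emph{Dyn. Syst.}, 33:303--331, 2018.

\bibitem{Bel} R.~M. Belinskaya. Partitions of Lebesgue space in
trajectories defined by ergodic automorphisms. \emph{Funct. Anal. Appl.},
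2:190--199, 1968.

\bibitem{BDPRR} J.~Berstel, C.~De~Felice, D.~Perrin, C.~Reutenauer, and
G.~Rindone. Bifix codes and Sturmian words. \emph{J. Algebra},
369:146--202, 2012.

\bibitem{BPR} J.~Berstel, D.~Perrin, and C.~Reutenauer. \emph{Codes and
Automata}. Cambridge University Press, 2010.

\bibitem{BH94} M.~Boyle and D.~Handelman. Entropy versus orbit equivalence
for minimal homeomorphisms. \emph{Pacific J. Math.}, 164:1--13, 1994.

\bibitem{BH96} M.~Boyle and D.~Handelman. Orbit equivalence, flow
equivalence and ordered cohomology. \emph{Israel J. Math.}, 95:169--210,
1996.

\bibitem{BT} M.~Boyle and J.~Tomiyama. Bounded topological orbit
equivalence and $C^*$-algebras. \emph{J. Math. Soc. Japan}, 50:317--329,
1998.

\bibitem{Deb10} {\L}.~D\k{e}bowski. Variable-length coding of two-sided
asymptotically mean stationary measures. \emph{J. Theoret. Probab.},
23:237--256, 2010. arXiv:0911.5318.

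\bibitem{Deb24} {\L}.~D\k{e}bowski. From letters to words and back:
Invertible coding of stationary measures. arXiv:2409.13600, 2024.

\bibitem{Dye} H.~A. Dye. On groups of measure preserving transformations I.
\emph{Amer. J. Math.}, 81:119--159, 1959.

\bibitem{GK} R.~M. Gray and J.~C. Kieffer. Asymptotically mean stationary
measures. \emph{Ann. Probab.}, 8:962--973, 1980.

\bibitem{KL} D.~Kerr and H.~Li. Entropy, virtual Abelianness and Shannon
orbit equivalence. \emph{Ergodic Theory Dynam. Systems}, 44, 2024.

\bibitem{Kri} W.~Krieger. On the subsystems of topological Markov chains.
\emph{Ergodic Theory Dynam. Systems}, 2:195--202, 1982.

\bibitem{Nev} J.~Neveu. Temps d'arr\^et d'un syst\`eme dynamique.
\emph{Z. Wahrsch. Verw. Gebiete}, 13:81--94, 1969.

\bibitem{OW} D.~S. Ornstein and B.~Weiss. Entropy and data compression
schemes. \emph{IEEE Trans. Inform. Theory}, 39:78--83, 1993.

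\bibitem{Par} K.~R. Parthasarathy. On the category of ergodic measures.
\emph{Illinois J. Math.}, 5:648--656, 1961.

\bibitem{Sch} M.-P. Sch\"utzenberger. On a special class of recurrent
events. \emph{Ann. Math. Statist.}, 32:1201--1213, 1961.

\bibitem{Shi73} P.~C. Shields. \emph{The Theory of Bernoulli Shifts}.
University of Chicago Press, 1973.

\bibitem{Shi96} P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample
Paths}. American Mathematical Society, 1996.

\bibitem{Shi97} P.~C. Shields. String matching bounds via coding.
\emph{Ann. Probab.}, 25:329--336, 1997.

\end{thebibliography}

\end{document}
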